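# The complexity of simplicial approximation for monotone complementarity problems with lower and upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simplicial algorithm with vector labelling solves a complementarity problem on a box in $R^n$ after replacing the function by its piecewise linear approximation. We show that this replacement can turn a well-conditioned monotone problem into one that is intractable for every algorithm. On the $K'$-triangulation with equal grid sizes, finding a complete simplex needs $2^{\Omega(n)}$ function evaluations and is PPAD-hard, even for gradients of convex functions whose Hessian is within $100/\sqrt n$ of the identity. Within $1/(2\sqrt n)$ it takes polynomial time. On some of the hard instances the $2n$-ray algorithm makes exponentially many steps within two grid units of its starting point. If the Jacobian is within $\eta$ of the identity, where $\mathrm{const}/\sqrt n\le\eta\le1/2$, and a small inverse polynomial residual is tolerated, then on a box of polynomial size the logarithm of the number of evaluations is $\eta^2n$ up to a factor $O(\log^2n)$. Exponential lower bounds persist on every sufficiently fine triangulation, with a condition number polynomial in the ratio of mesh to vertex spacing. They also persist, with a constant condition number, on cubical grids whose position is drawn at random in advance.

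*Key words:* Simplicial algorithm, triangulation, monotone complementarity problem, query complexity, PPAD.

## 1. Introduction

Let $C=\{x\in R^n\mid a\le x\le b\}$ be a bounded box and let $f:C\to R^n$ be continuous. The nonlinear complementarity problem with lower and upper bounds asks for an $x\in C$ such that, for every $i$,

$$f_i(x)\ge0\ \text{ if }x_i=a_i,\qquad f_i(x)=0\ \text{ if }a_i<x_i<b_i,\qquad f_i(x)\le0\ \text{ if }x_i=b_i. \tag{1.1}$$

Simplicial algorithms with vector labelling triangulate $C$, interpolate $f$ linearly on each simplex, and solve (1.1) for the interpolant. We call this the *approximate problem*, and a simplex containing one of its solutions *complete*. The algorithms differ in the path by which they reach such a simplex, see e.g. [12, 14, 22]. Van der Laan and Talman [12] adapted their $2n$-ray algorithm to the bounds in order to save pivot steps, and suggested that another number of rays might be better still. Behind such comparisons lies the question whether some simplicial algorithm is efficient on well-behaved problems.

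For a smooth function and a fine grid, restart algorithms can be very fast near a regular solution (Saigal and Todd [19]). On the other hand, Todd [21] used an example of Murty [15] to show that several piecewise linear paths can be exponentially long, and Goldberg, Papadimitriou and Savani [10] showed that finding the end point of certain such paths is PSPACE-complete. These negative results concern particular paths. In Todd's examples the approximate problem is just a linear system.

Exponential bounds valid for all algorithms were obtained by Hirsch, Papadimitriou and Vavasis [11] and by Rubinstein [18], and recently for min-max problems in [2]. They necessarily use functions that are not monotone, since a well-conditioned monotone problem is solved quickly by a projection iteration [8]. Neither group of results excludes that a better choice of rays, of triangulation, or of a random grid makes simplicial approximation efficient on monotone problems.

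We show that the obstacle is the approximate problem itself. Our lower bounds allow an algorithm to be randomized, to evaluate $f$ anywhere, and to compute without limit.

- On the $K'$-triangulation with equal grid sizes, the approximate problem passes from polynomial to exponential when the distance of the Jacobian from the identity passes a threshold of order $n^{-1/2}$ (Corollary 2.3 and Theorem 3.2). Beyond the threshold the $2n$-ray algorithm can be trapped next to its starting point, arbitrarily far from the solution.
- If a small residual is tolerated, the transition is gradual, and we determine its exponent up to logarithmic factors (Theorem 4.1).
- For every sufficiently fine triangulation the approximate problem is exponentially hard on strongly convex minimization problems, with a condition number depending on the triangulation (Theorem 5.1).
- With a constant condition number, it stays hard on cubical grids whose position and common grid size are drawn at random in advance, the latter from a bounded range (Theorem 6.1).

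Several ingredients are known. Interpolation on Freudenthal's triangulation does not preserve convexity (Lovász [13]), and it is folklore that arbitrary data on the corners of a cube extend to a convex function. Extracting digits and averaging over neighbouring cells are standard in PPAD-hardness proofs [7]. The upper bound in Section 4 uses Maurey's sampling argument [17]. What is new is the construction of nonmonotone feedback out of the interpolation of a monotone function.

Section 2 fixes the model and gives the preliminary results. Section 3 treats the path of the $2n$-ray algorithm, and Section 4 termination with a tolerance. Arbitrary triangulations and random grids are the subject of Sections 5 and 6. Section 7 contains concluding remarks.

## 2. The $2n$-ray algorithm and the approximate problem

Norms are Euclidean unless indicated otherwise, $e=(1,\dots,1)$, and $p$ is the projection on $C$. Problem (1.1) is equivalent to $x=p(x-f(x))$, and also to $f(x)^{\mathrm T}(x'-x)\ge0$ for all $x'\in C$. For a function $\varphi$ on the vertices of a triangulation, $\tilde\varphi$ denotes its piecewise linear interpolant. We write $F=\tilde f$.

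Let $\mathcal M(\kappa)$ be the class of functions that, for some $\mu>0$, are strongly monotone with modulus $\mu$ and Lipschitz with constant $\kappa\mu$. Let $\mathcal I(\eta)$ be the class of functions $f$ for which $\varphi(x)=x-f(x)$ is $\eta$-Lipschitz. For $\eta<1$ we have $\mathcal I(\eta)\subset\mathcal M((1+\eta)/(1-\eta))$, and the iteration $x\leftarrow p(\varphi(x))$ converges to the solution of (1.1) with ratio $\eta$.

A task *needs $Q$ evaluations* on a class if every randomized algorithm that succeeds with probability at least $2/3$ on each member of the class makes at least $Q$ evaluations in the worst case. Asymptotic statements refer to large $n$. We use two published results. For the class PPAD see [16].

**Theorem 2.1.** (a) (See [3] for completeness and [4, 9] for query bounds.) *Let the points $\pi\in\{0,\dots,N-1\}^2$ be coloured $0,1,2$. On the boundary let the colour be $1$ if $\pi_1=0$, $2$ if $\pi_2=0<\pi_1$, and $0$ otherwise. Finding, with probability $1/2$, a unit square carrying all three colours requires $N^{\Omega(1)}$ evaluations of the colouring. If $N=2^L$ and the colouring is given by a circuit, the problem is PPAD-complete.*

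(b) ([18], see also [1].) *There are constants $B\ge1$ and $0<\varepsilon_0\le1$ such that, for $B$-Lipschitz maps $g:[-1,1]^d\to[-1,1]^d$, finding with probability $1/2$ a point $y$ with*

$$\|y-g(y)\|\le\varepsilon_0\sqrt d \tag{2.1}$$

*requires $2^{\Omega(d)}$ evaluations of $g$.*

In the rest of this section and in Sections 3 and 4 we use the $K'$-triangulation [20] with equal grid sizes. After scaling and translating, the grid is $Z^n$, the vectors $a$ and $b$ are integral, and the starting point is $v=0\in C$. The algorithm of [12] makes at most one evaluation per step. It traces points $x\in C$ that satisfy, for some $\alpha\ge0$ and all $j$,

$$\begin{aligned}
&F_j(x)=-\alpha\ \text{ if }0<x_j<b_j, &&F_j(x)=\alpha\ \text{ if }a_j<x_j<0,\\
&F_j(x)\le-\alpha\ \text{ if }x_j=b_j>0, &&F_j(x)\ge\alpha\ \text{ if }x_j=a_j<0,\\
&F_j(x)\ge-\alpha\ \text{ if }x_j=0<b_j, &&F_j(x)\le\alpha\ \text{ if }x_j=0>a_j.
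\end{aligned}\tag{2.2}$$

This is Condition P of [12]. For $\alpha=0$ it is the approximate problem.

Put $w_j(x,t)=\operatorname{sgn}(x_j)\lfloor|x_j|+t\rfloor$ for $0\le t<1$. As $t$ increases, $w(x,t)$ runs through the vertices of the smallest simplex containing $x$, and stays at each for a time equal to its barycentric weight. Hence

$$\tilde\varphi(x)=\int_0^1\varphi(w(x,t))\,dt. \tag{2.3}$$

For $x\ge0$ we have $w(x,t)=\lfloor x+te\rfloor$.

**Lemma 2.2.** *Let $r=\|x-x'\|$ and $\Delta(t)=w(x,t)-w(x',t)$. Then*

$$\int_0^1\|\Delta(t)\|_1\,dt\le r\sqrt n,\qquad \int_0^1\|\Delta(t)\|^2\,dt\le r^2+2r\sqrt n.$$

*In particular, if $\varphi$ is $\eta$-Lipschitz, then $\|\tilde\varphi(x)-\tilde\varphi(x')\|\le\eta\min\{r\sqrt n,\,(r^2+2r\sqrt n)^{1/2}\}$.*

**Proof.** The number $w_j(x,t)$ is nondecreasing in $x_j$, has mean $x_j$, and differs from $x_j$ by less than one. So $\int|\Delta_j|=|x_j-x_j'|$ and $|\Delta_j|\le|x_j-x_j'|+2$. Summing over $j$ gives both inequalities, and (2.3) gives the last assertion. ∎

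**Corollary 2.3.** *Let $f\in\mathcal I(\eta)$ with $\eta\le1/(2\sqrt n)$, and let its values at grid points be rational and computable in polynomial time. Then the approximate problem can be solved exactly in polynomial time.*

**Proof.** By Lemma 2.2, $p\circ\tilde\varphi$ is a contraction with ratio $1/2$. On each simplex the Jacobian of $F$ is within $1/2$ of the identity, so the coordinates of the fixed point that are not at a bound solve a nonsingular linear system of polynomial size. The fixed point is therefore rational of polynomial size. Iterate with polynomially many digits, and recover it by continued fractions. ∎

The next lemma turns small labels into a gradient.

**Lemma 2.4.** *Let the points of a finite set $V\subset R^n$ be at mutual distance at least $r$, and let $\|h(w)\|\le A$ for $w\in V$. There is a $C^2$ function $Q$ with $\nabla Q(w)=h(w)$ on $V$ and $\|\nabla^2Q\|\le20A/r$. It vanishes outside the balls of radius $r/2$ around the points of $V$, and on the ball around $w$ it depends only on $h(w)$.*

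**Proof.** By scaling let $r=1$. Take

$$Q(x)=\sum_{w\in V}\max\{0,\,1-4\|x-w\|^2\}^3\,h(w)^{\mathrm T}(x-w).$$

With $u=4\|x-w\|^2\le1$, the Hessian of a term has norm at most $A\sqrt u\,(1-u)(36+12u)<20A$. ∎

## 3. The piecewise linear path near the identity

We encode a colouring as in Theorem 2.1(a) in labels of length $O(n^{-1/2})$. The construction has two parts. Two large blocks of coordinates cancel the identity exactly on a two-dimensional patch. The remaining coordinates compute the binary digits of the position on this patch, so that a single vertex can read a colour. The colours then decide where the zeros lie.

Let $n>10^4$ and put

$$L=\lfloor n/8\rfloor,\quad N=2^L,\quad m=2\lceil n/8\rceil,\quad \gamma=1/n,\quad \beta_k=(\gamma/2)^{k+1},\quad \omega=\beta_{L-1}/(8N).$$

We give names to $2+2m+2L\le n$ of the coordinates. They are $0$ and $*$, and, for $i=1,2$, the coordinates $A(i,j)$ with $1\le j\le m$ and $D(i,k)$ with $0\le k<L$. Let $c\in[0,1]^n$ have $c_*=\omega$, $c_{A(i,j)}=j/m$, and all other components zero.

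For $w\in Z^n$ and $i=1,2$ define

$$s_i(w)=\min\Big\{1,\ \max\Big\{0,\ \sum_{j=1}^m(-1)^jw_{A(i,j)}\Big\}\Big\}.$$

Let $\sigma_{ik}=1$ if $w_{D(i,k)}>w_0$, and $\sigma_{ik}=-1$ otherwise. Put

$$\hat u_{iL}=0,\qquad \hat u_{ik}=\sigma_{ik}(1+\hat u_{i,k+1})/2 .$$

Then $\hat u_{i0}=(2\pi_i+1)/N-1$ for an integer $\pi_i=\pi_i(w)$ in $\{0,\dots,N-1\}$.

If $w_*-w_0=1$, let $\ell(w)$ be $(1,0)$, $(0,1)$ or $(-1,-1)$ according as $\pi(w)$ has colour $1$, $2$ or $0$. Otherwise let $\ell(w)=0$. The boundary condition on the colouring gives

$$\ell_i(w)\ge0\ \text{ if }\pi_i(w)=0,\qquad \ell_i(w)\le0\ \text{ if }\pi_i(w)=N-1. \tag{3.1}$$

Finally define $h(w)\in R^n$ by

$$\begin{aligned}
h_{A(i,j)}(w)&=(-1)^j\big(s_i(w)-\tfrac12+\ell_i(w)\big)/m,\\
h_{D(i,0)}(w)&=\gamma\big(s_i(w)-\tfrac12\big),\\
h_{D(i,k+1)}(w)&=\gamma\big(\min\{1,|w_{D(i,k)}-w_0|\}-\beta_k/2\big),
\end{aligned}$$

with all other components zero. Then

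$$\|h(w)\|^2\le 9/(2m)+2L\gamma^2<25/n .$$

Since $m$ is even, $s_i$, $\ell$ and $h$ are unchanged when $e$ is added to $w$. For these functions we use the formula $\tilde h(z)=\int h(\lfloor z+te\rfloor)\,dt$ on all of $R^n$. The integral may be taken over any interval of length one, and $\tilde h(z+\alpha e)=\tilde h(z)$ for every real $\alpha$.

**Lemma 3.1.** *Let $z=c+\tilde h(z)$ and $y_i=\tilde s_i(z)$. Then all three colours occur among the points $\pi$ with*

$$|\pi_i+\tfrac12-Ny_i|\le\tfrac34,\qquad i=1,2, \tag{3.2}$$

*and these points lie in a unit square.*

**Proof.** The last assertion is clear. We have $z_0=0$, $z_*=\omega$ and $0\le y_i\le1$.

Consider first the coordinates $D(i,k)$, and write $z_{D(i,k)}=\beta_ku_{ik}$. For $|q|<1$ the number $|\lfloor q+t\rflo'or-\lfloor t\rfloor|$ is $0$ or $1$ and has mean $|q|$. By induction on $k$ it follows that

$$u_{i0}=2y_i-1,\qquad u_{i,k+1}=2|u_{ik}|-1,\qquad |u_{ik}|\le1.$$

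We use the same recursion to define $u_{iL}$.

Let $t$ range over $[-1,0)$ and let $w=\lfloor z+te\rfloor$. Then $w_*-w_0=1$ exactly when $-\omega\le t<0$. For such $t$ we have $\sigma_{ik}=1$ exactly when $z_{D(i,k)}\ge-t$. So either $\sigma_{ik}u_{ik}\ge0$ or $|u_{ik}|\le\omega/\beta_k\le1/(8N)$. Since $|u_{ik}|=(1+u_{i,k+1})/2$, in both cases

$$|\hat u_{ik}-u_{ik}|\le\tfrac12|\hat u_{i,k+1}-u_{i,k+1}|+1/(4N).$$

Therefore $|\hat u_{i0}-u_{i0}|\le1/N+1/(2N)$, which is (3.2) for $\pi(w)$. Thus $\tilde\ell(z)$ is $\omega$ times a convex combination of labels of points satisfying (3.2).

Next consider the coordinates $A(i,j)$. They are

$$z_{A(i,j)}=\big(j+(-1)^j\delta_i\big)/m,\qquad \delta_i=y_i-\tfrac12+\tilde\ell_i(z).$$

If $\delta_i>\frac12$, then $\tilde\ell_i(z)>0$ and $y_i>1-\omega$. But then (3.2) forces $\pi_i=N-1$, contradicting (3.1). In the same way $\delta_i<-\frac12$ is impossible. Hence $|\delta_i|\le\frac12$, and

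$$z_{A(i,1)}\le z_{A(i,2)}\le\dots\le z_{A(i,m)}\le z_{A(i,1)}+1.$$

The same inequalities hold for $\lfloor z+te\rfloor$. So for every $t$ the alternating sum in the definition of $s_i$ equals $0$ or $1$, and the truncation has no effect. Taking the mean over $t$ gives

$$y_i=\sum_j(-1)^jz_{A(i,j)}=\tfrac12+\delta_i .$$

This says that $\tilde\ell_i(z)=0$ for $i=1,2$. A convex combination of $(1,0)$, $(0,1)$ and $(-1,-1)$ vanishes only if all three occur. ∎

**Theorem 3.2.** *Let $T\ge3$ be an integer and let $C$ contain $[0,T+2]^n$. Consider the gradients $f\in\mathcal I(100/\sqrt n)$ of $C^2$ convex functions for which all coordinates of the solution of (1.1) are at least $T-1$. On this class, finding a point outside $[0,2]^n$ that satisfies (2.2) for some $\alpha\ge0$ needs $2^{\Omega(n)}$ evaluations. The task is PPAD-hard when $f$ is given by a polynomial-time program. In particular:*

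(i) *finding a complete simplex needs $2^{\Omega(n)}$ evaluations and is PPAD-hard;*

(ii) *for some $f$ in the class, the $2n$-ray algorithm makes $2^{\Omega(n)}$ steps before it leaves $[0,2]^n$.*

**Proof.** Apply Lemma 2.4 to $h$ on the grid points of $C$, and put

$$f(x)=x-c-Te-\nabla Q(x).$$

This is a gradient in $\mathcal I(100/\sqrt n)$. Each point is within $1/2$ of a point where $\nabla Q$ vanishes, so $\|\nabla Q\|<1$. The zero of $f$ therefore lies in $[T-1,T+2]^n$, and $f$ belongs to the class. An evaluation of $f$ uses at most one colour and polynomially many other operations.

Let $x$ satisfy (2.2). In every orthant $F_j(x)$ differs from $x_j-c_j-T$ by at most $1/2$. This has three consequences.

- If $x_j<0$, then $F_j(x)<0$, contrary to (2.2). So $x\ge0$.
- If $x_j>0$, then $F_j(x)\le-\alpha$ gives $x_j\le T+\frac32-\alpha<b_j$. Hence $F_j(x)=-\alpha$.
- If some $x_k=0$, then $F_k(x)\ge-\alpha$ gives $\alpha\ge T-\frac12$. Hence $x\in[0,2]^n$.

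So a point outside $[0,2]^n$ that satisfies (2.2) is positive and has $F(x)=-\alpha e$. Then $z=x+(\alpha-T)e$ satisfies $z=c+\tilde h(z)$. The numbers $y_i=\tilde s_i(z)=\tilde s_i(x)$ can be computed from $x$ without looking at the colouring, and by Lemma 3.1 they locate a square with three colours. Since $N=2^{\lfloor n/8\rfloor}$, Theorem 2.1(a) gives both lower bounds.

A solution of the approximate problem has $\alpha=0$, so its coordinates are at least $T-\frac12>2$. It is obtained from a complete simplex by $n+1$ evaluations and linear programming. This proves (i). Statement (ii) follows because the algorithm traces points satisfying (2.2) with at most one evaluation per step. ∎

For $C=[0,5]^n$ there are only $6^n$ grid points, so the bound is optimal up to the constant in the exponent. By (ii), stopping the algorithm early does not help, since for large $T$ the points it has generated are still far from the solution.

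## 4. Termination with a tolerance

The weight $\omega$ in Section 3 is exponentially small. We now determine what happens if the approximate problem need not be solved exactly. Call $x\in C$ an *$\varepsilon$-solution* if $\|x-p(x-F(x))\|\le\varepsilon$.

**Theorem 4.1.** *There are constants $0<c_1\le1\le c_2$ with the following property. Let $C$ contain $[0,3]^n$, let $c_2/\sqrt n\le\eta\le1/2$, and let $0<\varepsilon\le c_1\eta^2\sqrt n$. Then on $\mathcal I(\eta)$*

(i) *finding an $\varepsilon$-solution needs $2^{\Omega(\eta^2n)}$ evaluations;*

(ii) *a deterministic algorithm finds one with $n^{O(\eta^2n\log(n/\varepsilon))}+O(\log\operatorname{diam}C)$ evaluations.*

**Proof.** (i) Put $M=2B/\varepsilon_0$, $m=\lceil(2BM/\eta)^2\rceil$ and $d=\lfloor n/(2m)\rfloor$. If $c_2$ is large, then $d\ge n/(4m)=\Omega(\eta^2n)$. Let $g$ be as in Theorem 2.1(b).

For $i=1,\dots,d$ take a block $x^i$ of $2m$ coordinates $x_{ij}$ and $x'_{ij}$, $0\le j<m$. For an integral block $w^i$, let $\psi_i(w^i)$ be

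$$M^{-1}\sum_j(w_{ij}-w'_{ij}),$$

truncated to $[-1,1]$. For a general block put $\psi_i(x^i)=\psi_i(w^i)\max\{0,1-2\|x^i-w^i\|\}$, where $w^i$ is a nearest integral point. Then $\psi=(\psi_1,\dots,\psi_d)$ is $2$-Lipschitz. Define $f(x)=x-\varphi(x)$ by

$$\varphi_{ij}(x)=1+\frac jm+\frac Mm\,g_i(\psi(x)),\qquad \varphi'_{ij}(x)=1+\frac jm,$$

with all unused components of $\varphi$ equal to one. The Lipschitz constant of $\varphi$ is at most $2BM/\sqrt m\le\eta$, and its values lie in $[0,3]^n$. One evaluation of $f$ costs one evaluation of $g$.

Let $x$ be an $\varepsilon$-solution and put $z=\tilde\varphi(x)$, so that $\|x-z\|\le\varepsilon$. For some $y\in[-1,1]^d$ we have $z_{ij}=1+(j+My_i)/m$ and $z'_{ij}=1+j/m$. By Hermite's identity $\sum_{j=0}^{m-1}\lfloor q+j/m\rfloor=\lfloor mq\rfloor$, the vertex $w=\lfloor z+te\rfloor$ satisfies

$$\sum_j(w_{ij}-w'_{ij})=\lfloor My_i+mt\rfloor-\lfloor mt\rfloor .$$

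Hence $|\psi_i(w)-y_i|\le1/M$ for all $i$ and $t$. The mean $\bar g$ of $g(\psi(w))$ over $t$ is therefore within $B\sqrt d/M=\varepsilon_0\sqrt d/2$ of $g(y)$. On the other hand, Lemma 2.2 gives

$$\frac M{\sqrt m}\|y-\bar g\|=\|\tilde\varphi(x)-\tilde\varphi(z)\|\le\eta(3\varepsilon\sqrt n)^{1/2}\le\sqrt{3c_1}\,\eta^2\sqrt n .$$

Since $n\le4md$ and $\eta^2m=O(1)$, we obtain $\|y-\bar g\|=O(\sqrt{c_1d})$.

Finally, let $y_i^\circ$ be the average over $j$ of $(m(x_{ij}-1)-j)/M$, truncated to $[-1,1]$. This needs no evaluation, and $\|y^\circ-y\|\le\varepsilon\sqrt m/M=O(c_1\sqrt d)$. For small $c_1$ the point $y^\circ$ satisfies (2.1).

(ii) Let $x^*$ solve (1.1) and let $\bar x$ be a solution of the approximate problem. Then

$$\|\bar x-x^*\|\le\|\tilde\varphi(\bar x)-\varphi(x^*)\|\le\eta(\|\bar x-x^*\|+\sqrt n),$$

so $\|\bar x-x^*\|\le\sqrt n$. After $O(\log\operatorname{diam}C)$ steps of $x\leftarrow p(\varphi(x))$ we have a point within $2\sqrt n$ of $\bar x$.

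Suppose that $\|x-\bar x\|\le r\le2\sqrt n$. We construct from $x$ and $r$ a list containing a point within $r/2$ of $\bar x$. Put

$$\nu=64\eta^2\sqrt n/r,\qquad \xi(t)=\varphi(w(\bar x,t))-\varphi(w(x,t)),$$

and let $\Pi$ be a Poisson process of rate $\nu$ on $[0,1)$. By Lemma 2.2,

$$\mathrm E\,\Big\|\nu^{-1}\sum_{t\in\Pi}\xi(t)-\int_0^1\xi\Big\|^2=\nu^{-1}\int_0^1\|\xi\|^2\le\frac{r^2}{16},$$

$$\mathrm E\sum_{t\in\Pi}\|w(\bar x,t)-w(x,t)\|_1\le64\eta^2n .$$

By Markov's inequality there is a realization in which the first norm is at most $r/2$ and the second sum is at most $k=\lfloor128\eta^2n\rfloor$. Since $\bar x=p(\tilde\varphi(x)+\int\xi)$, the point $\bar x$ is within $r/2$ of one of the points

$$p\Big(\tilde\varphi(x)+\nu^{-1}\sum_l\big(\varphi(\bar w^l)-\varphi(w^l)\big)\Big). \tag{4.1}$$

Here each $w^l$ is a vertex of the smallest simplex containing $x$, each $\bar w^l\ne w^l$ is a grid point of $C$, and $\sum_l\|\bar w^l-w^l\|_1\le k$.

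Describe each pair by the name of $w^l$ followed by the unit steps leading to $\bar w^l$. This gives a word of length at most $2k$ in $3n+1$ letters. So there are at most $(3n+2)^{2k}$ points (4.1), each costing at most $2k+n+1$ evaluations.

Apply the construction to every point of the current list, halve $r$, and repeat until $r\le\varepsilon/(1+\sqrt n)$. This takes $O(\log(n/\varepsilon))$ rounds. By Lemma 2.2 the last list contains an $\varepsilon$-solution, which is found by testing its points. ∎

## 5. Other triangulations

So far we have used the structure of the $K'$-triangulation. If a larger condition number is allowed, no structure is needed. We choose a quadratic function that is steep across a generic subspace. In the metric of this function the vertices are far apart, so they can carry arbitrary labels along the subspace.

**Theorem 5.1.** *There is a constant $K$ with the following property. Let $C$ be triangulated in any way into simplices of diameter at most $\delta$, with distinct vertices at distance at least $\delta/\tau$. Suppose that $C$ contains a ball of radius $K\delta$. Then finding a complete simplex needs $2^{\Omega(n)}$ evaluations on the gradients of $C^2$ functions in $\mathcal M(K\tau^{10})$.*

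**Proof.** Let the ball be centred at the origin, and put $R=B\delta/\varepsilon_0\ge\delta$ and $d=\lfloor n/2\rfloor$. Let $V$ and $W$ be the sets of vertices of norm at most $2R$ and $42R$. Comparison of volumes gives $|W|\le Z^n$, where $Z=1+84R\tau/\delta=O(\tau)$.

Let $U$ be a random $d$-dimensional subspace, and let $P$ and $P^\perp$ be the orthogonal projections on $U$ and on its complement. Put $\gamma=Z^{-4}/4$ and $k=n-d$. For a fixed unit vector $u$, the probability that $\|P^\perp u\|\le\gamma$ is at most

$$(\exp(1)\,\gamma^2n/k)^{k/2}\le(3\gamma)^{n/2}<Z^{-2n},$$

see [6]. We can therefore fix $U$ such that $\|P^\perp(w-w')\|\ge\gamma\delta/\tau$ for all distinct $w,w'\in W$. Put

$$H=P+\Lambda P^\perp,\qquad \Lambda=\big(40R\tau/(\gamma\delta)\big)^2=O(\tau^{10}).$$

Then $\|H^{1/2}(w-w')\|\ge40R$ whenever $w\in V$ and $w'$ is any other vertex. For $w'\in W$ this follows from the choice of $U$, and otherwise from $\|w-w'\|\ge40R$.

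Identify $U$ with $R^d$, and let $g$ be as in Theorem 2.1(b). Rescale $g$ to a map $G$ of the cube $(R/\sqrt d)[-1,1]^d$ into itself, and extend $G$ to $U$ by projecting on this cube. Then $G$ is $B$-Lipschitz and $\|G\|\le R$. Put $h(w)=G(Pw)$ for $w\in V$, and $h(w)=0$ at the other vertices.

Apply Lemma 2.4 in the coordinates $H^{1/2}x$, noting that $H^{1/2}$ is the identity on $U$. This gives a function $Q$ whose gradient is $h$ at all vertices and whose Hessian lies between $-H/2$ and $H/2$. So

$$f(x)=Hx-\nabla Q(x)$$

is a gradient in $\mathcal M(3\Lambda)$. Each evaluation of $f$ costs at most one evaluation of $g$.

Let $x$ solve the approximate problem. From $F(x)^{\mathrm T}x\le0$ we get

$$\|x\|^2\le x^{\mathrm T}Hx\le\tilde h(x)^{\mathrm T}x\le R\|x\|.$$

So $\|x\|\le R$. For large $K$ the point $x$ is interior, and hence $Hx=\tilde h(x)\in U$. It follows that $x=\tilde h(x)$, and that $x$ lies in the cube. The vertices of its simplex belong to $V$ and are within $\delta$ of $x$. Therefore $\|x-G(x)\|\le B\delta=\varepsilon_0R$, which is (2.1) after rescaling. ∎

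Every finite triangulation has a finite $\tau$. Thus no sufficiently fine triangulation, however irregular, makes the approximate problem tractable for all strongly convex functions.

## 6. Random grids

The functions constructed so far depend on the position of the vertices, and it is natural to try to defeat them by moving the grid at random. We show that this fails as well. The reason is that a periodic function takes the same value at all grid points, wherever the grid is placed.

Let $f$ be defined on $R^n$, and consider a grid $s+\delta Z^n$. Call a cell of this grid *complete* if some convex combination $x=\sum_l\lambda_lw^l$ of its corners lies in $C$ and satisfies (1.1) with $\sum_l\lambda_lf(w^l)$ in place of $f(x)$. In any triangulation of the cells without additional vertices, a complete simplex lies in a complete cell. This covers $K'$ with any starting point, Freudenthal's triangulation, $J_1$, and Dang's $D_1$ [5].

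**Theorem 6.1.** *There are constants $K$ and $\kappa$ with the following property. Let $0<\delta_1\le\delta_2$, let $\ell=1+\log(\delta_2/\delta_1)\le\sqrt n$, and let $C$ contain $[-K\delta_2,K\delta_2]^n$. Suppose that an algorithm chooses $s\in R^n$ and $\delta\in[\delta_1,\delta_2]$ from any distribution, before it evaluates $f$. Then finding a complete cell of its grid needs $2^{\Omega(n/\ell)}$ evaluations on $\mathcal M(\kappa)$.*

**Proof.** Let $\rho$ be the reciprocal of a large constant integer, and put $M=\rho^{-4}$. The constants implied by $O(\cdot)$ in the error estimates below do not depend on $\rho$. We first suppose that $1\le\delta\le1+1/M$ and $n=2Md$.

Group the coordinates into pairs $(u_j,q_j)$, and the indices $j$ into sets $J_1,\dots,J_d$ of size $M$. Let $A$ be the linear map that sends $x=(u,q)$ to $(\xi,\theta)$, where

$$\xi_j=u_j/M,\qquad \theta_j=\xi_j-q_j .$$

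Choose independent uniform phases $\vartheta_j\in[0,1)$, and put $S(t)=\sin(2\pi t)/(2\pi)$. Let $\psi_i(\theta)$ be

$$\frac2{\rho M}\sum_{j\in J_i}S(\theta_j+\vartheta_j),$$

truncated to $[-1,1]$. With $g$ as in Theorem 2.1(b), define

$$G_j(\theta)=\rho\,S'(\theta_j+\vartheta_j)\,g_i(\psi(\theta)),\qquad j\in J_i .$$

Then $|G_j|\le\rho$. Since $\psi$ has Lipschitz constant at most $2/(\rho\sqrt M)$, the map $G$ has Lipschitz constant at most $B'=2\pi\rho+2B$. Put

$$\Phi(\xi,\theta)=(\xi-G(\theta),\ B'^2\theta),\qquad f(x)=A^{\mathrm T}\Phi(Ax).$$

For differences $\Delta\xi$ and $\Delta\theta$ of two arguments, the inner product with the difference of the values of $\Phi$ is at least

$$\|\Delta\xi\|^2-B'\|\Delta\xi\|\,\|\Delta\theta\|+B'^2\|\Delta\theta\|^2\ge\tfrac12\big(\|\Delta\xi\|^2+\|\Delta\theta\|^2\big).$$

The matrix $A$ consists of fixed nonsingular $2\times2$ blocks. So $f\in\mathcal M(\kappa)$ for a constant $\kappa$, whatever the phases are.

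Now let $x=\sum_l\lambda_lw^l$ show that a cell is complete, and put $\bar G=\sum_l\lambda_lG(\theta(w^l))$. The vector $\sum_l\lambda_lf(w^l)$ is the gradient at $x$ of the convex function $\frac12\|\xi-\bar G\|^2+\frac12B'^2\|\theta\|^2$, with $\bar G$ held fixed. For $K\ge M$ the unconstrained minimizer of this function lies in $C$, so it equals $x$. Hence at $x$

$$\xi_j=q_j=\bar G_j,\qquad |\xi_j|\le\rho . \tag{6.1}$$

Let $w$ be any corner of the cell. Its coordinate $q_j$ has the form $s_j+\delta k$, where the offset $s_j$ is chosen with $|s_j|\le\delta/2$, and $k$ is an integer. By (6.1), $|k|\le2$. Therefore

$$\theta_j(w)+\vartheta_j\equiv\xi_j+c_j+O(1/M)\pmod 1,\qquad c_j=\vartheta_j-s_j. \tag{6.2}$$

The grid is independent of the phases, so the $c_j$ are independent and uniform modulo one. Relation (6.2) says that on the grid the variable $\theta$ reveals $\xi$, although the two are independent coordinates of $R^n$.

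Put $y=\sum_l\lambda_l\,g(\psi(\theta(w^l)))$. For $j\in J_i$, (6.1), (6.2) and Taylor's formula give

$$\xi_j=\rho S'(c_j)y_i+O(\rho^2),$$

$$S(\theta_j(w)+\vartheta_j)=S(c_j)+\rho S'(c_j)^2y_i+O(\rho^2).$$

Summing over $J_i$, we find $|\psi_i(\theta(w))-y_i|\le E_i+O(\rho)$, where

$$E_i=\Big|\frac2{\rho M}\sum_{j\in J_i}S(c_j)\Big|+\Big|\frac2M\sum_{j\in J_i}S'(c_j)^2-1\Big|.$$

The variables $S(c_j)$ and $S'(c_j)^2$ have means $0$ and $\frac12$. So the expectation of $E_i^2$ is $O(1/(\rho^2M))=O(\rho^2)$. By Markov's inequality, $\sum_iE_i^2=O(\rho^2d)$ with probability at least $5/6$. This event does not depend on the cell.

When it occurs, $\|\psi(\theta(w))-y\|=O(\rho\sqrt d)$ for every corner $w$ of a complete cell. By the definition of $y$, the point $y^\circ=\psi(\theta(w))$ then satisfies $\|y^\circ-g(y^\circ)\|=O(B\rho\sqrt d)$. For small $\rho$ this is (2.1). An algorithm that succeeds with probability $2/3$ on every $f$ thus yields a point satisfying (2.1) with probability at least $1/2$.

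In the general case, take the $O(\ell)$ numbers $\delta_1(1+1/M)^k$, $k\ge0$, that do not exceed $\delta_2$. For each such number $\hat\delta$, place a copy $\hat\delta f(\cdot/\hat\delta)$ on its own block of $2Md$ coordinates, with $d=\Omega(n/\ell)$. Use the identity on the remaining coordinates. The condition number stays bounded.

One of the copies has $1\le\delta/\hat\delta\le1+1/M$, and a complete cell projects to a complete cell for that copy. An evaluation now costs $O(\ell)$ evaluations of $g$. Since $\ell\le\sqrt n$, this factor is absorbed in the bound $2^{\Omega(n/\ell)}$. ∎

## 7. Concluding remarks

The lower bounds apply to any method that ends with a complete simplex. This includes the $2^n$-ray algorithm [22] adapted to the bounds. It also includes the reformulation of (1.1) as a zero point problem considered in [12], since a zero of $F(p(z))-p(z)+z$ projects to a solution of the approximate problem. Savings in pivot steps, however useful in practice, cannot make these methods polynomial on well-conditioned monotone problems.

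There is no conflict with fast convergence on fine grids. Suppose that $f$ is continuously differentiable and strongly monotone with modulus $\mu$, and that its Jacobian varies by less than $\mu/\sqrt n$ on each cell. Comparing the Jacobians column by column shows that its $K'$-interpolant is strongly monotone. For a fixed $f$ this happens once the mesh is small enough. Theorem 3.2 shows that the factor $1/\sqrt n$ cannot be improved by more than a constant.

The results have limits. They concern vector labelling only. The vertices must be chosen before $f$ is examined, and some restriction of this kind is necessary, since one could otherwise solve the problem first and place a vertex at the solution. The hard functions of Sections 4 and 6 are not claimed to be gradients. Theorem 6.1 does not cover rotated grids, or grids whose sizes are drawn independently for the different coordinates. We do not know whether these can do better.

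## References

[1] Y. Babichenko and A. Rubinstein, "Communication complexity of approximate Nash equilibria," *Proceedings of the 49th ACM Symposium on Theory of Computing* (2017) 878–889.

[2] M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender, "Min-max optimization requires exponentially many queries," arXiv:2605.13806 (2026).

[3] X. Chen and X. Deng, "On the complexity of 2D discrete fixed point problem," *Theoretical Computer Science* 410 (2009) 4448–4456.

[4] X. Chen and S.-H. Teng, "Paths beyond local search: a tight bound for randomized fixed-point computation," *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science* (2007) 124–134.

[5] C. Dang, "The $D_1$-triangulation of $R^n$ for simplicial algorithms for computing solutions of nonlinear equations," *Mathematics of Operations Research* 16 (1991) 148–161.

[6] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures and Algorithms* 22 (2003) 60–65.

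[7] C. Daskalakis, P.W. Goldberg and C.H. Papadimitriou, "The complexity of computing a Nash equilibrium," *SIAM Journal on Computing* 39 (2009) 195–259.

[8] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems* (Springer, New York, 2003).

[9] K. Friedl, G. Ivanyos, M. Santha and Y.F. Verhoeven, "On the black-box complexity of Sperner's lemma," *Theory of Computing Systems* 45 (2009) 629–646.

[10] P.W. Goldberg, C.H. Papadimitriou and R. Savani, "The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions," *ACM Transactions on Economics and Computation* 1 (2013), article 9.

[11] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity* 5 (1989) 379–416.

[12] G. van der Laan and A.J.J. Talman, "Simplicial approximation of solutions to the nonlinear complementarity problem with lower and upper bounds," *Mathematical Programming* 38 (1987) 1–15.

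[13] L. Lovász, "Submodular functions and convexity," in: A. Bachem et al., eds., *Mathematical Programming: The State of the Art* (Springer, Berlin, 1983) pp. 235–257.

[14] O.H. Merrill, "Applications and extensions of an algorithm that computes fixed points of certain upper semi-continuous point to set mappings," Ph.D. Thesis, University of Michigan (1972).

[15] K.G. Murty, "Computational complexity of complementary pivot methods," *Mathematical Programming Study* 7 (1978) 61–73.

[16] C.H. Papadimitriou, "On the complexity of the parity argument and other inefficient proofs of existence," *Journal of Computer and System Sciences* 48 (1994) 498–532.

[17] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5, École Polytechnique, Palaiseau.

[18] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science* (2016) 258–265.

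[19] R. Saigal and M.J. Todd, "Efficient acceleration techniques for fixed point algorithms," *SIAM Journal on Numerical Analysis* 15 (1978) 997–1007.

[20] M.J. Todd, "Improving the convergence of fixed point algorithms," *Mathematical Programming Study* 7 (1978) 151–169.

[21] M.J. Todd, "On the computational complexity of piecewise-linear homotopy algorithms," *Mathematical Programming* 24 (1982) 216–224.

[22] A.H. Wright, "The octahedral algorithm, a new simplicial fixed point algorithm," *Mathematical Programming* 21 (1981) 47–69.
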